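# Hierarchical Dictionary Learning Recovers a Union of Subspaces up to a Logarithmic Coherence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical dictionary learning (HiDL) trains a dictionary under a sum of group and $\ell_1$ penalties, with the aim of coding each class by its own group of atoms. The existing guarantee, due to Suo et al., assumes that the dictionary starts with correct labels and stays well conditioned. For $C$ dependent subspaces of dimension $r$, it also needs coherence below $1/\sqrt r$. We analyze the global minimizers of the HiDL objective, using no labels and no conditioning assumption. Suppose that the coherence is at most a constant times $1/\min\{r,\log C+\sqrt{\log(r/\lambda)}\}$, where $\lambda$ is the weight of the group penalty. Given polynomially many uniform samples, we prove that *(i)* the groups of every minimizer span exactly the true subspaces and are nearly orthonormal; and *(ii)* all but a polynomially small fraction of test signals have perfectly block sparse codes, also under adversarial noise. A counterexample shows that the threshold has the optimal order for every fixed $\lambda<1$ once $\log C\ge\sqrt{\log r}$, and for all $\lambda\ge 1/(Cr)$ once $C\ge r^2$. We also give a condition on the subspaces that covers every iterate of the alternating algorithm.

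## I. Introduction

Signals from one class often lie near a low-dimensional subspace. A sparse code can then serve as a classifier, provided that it uses only atoms of the correct class [2]. Guarantees of this property are of two kinds, according to whether the dictionary is given or learned.

### A. Recovery with a Given Dictionary

For $\ell_1$ coding, there are sufficient conditions in terms of principal angles [4] and convex geometry [6], [7], and an exact nullspace condition [8]. Group penalties are treated in [5], and the hierarchical penalty in [3]. All of these results start from atoms that already lie in the correct subspaces.

### B. Recovery with a Learned Dictionary

Suo, Dao, Srinivas, Monga and Tran [1] introduced HiDL. Their Theorem 1 gives block sparse codes for noiseless test data, by induction over the iterations from a correctly labeled start. Unless the subspaces are independent, each iterate must satisfy
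$$\sigma_{\min}(D_c)>\frac{\big(\lambda+(1-\lambda)\sqrt{K_c}\big)\,\mu}{\lambda/\sqrt{K_{-c}}+1-\lambda}.\tag{I.1}$$
Here the sub-dictionary $D_c$ has full column rank $K_c$, the other classes have $K_{-c}$ atoms in total, and $\mu$ bounds the cosines of the principal angles between class $c$ and the others. When all $K_c=r$, this forces $\mu<1/\sqrt r$, and even $\mu<1/\sqrt{(C-1)r}$ if $\lambda=1$. It is not shown that training preserves (I.1). The authors note that they analyze neither the solution itself nor noise.

The closest later work concerns the pure group penalty. Fan [11] states a clustering guarantee for optimization over dictionaries constrained by $\|D_c^\dagger D_g\|<1$. Theodosis et al. [12] prove convergence of a group sparse autoencoder to a neighborhood of the truth from a nearby start. Global results are available for different objectives that select a subspace or block explicitly [13], [14]. For $\ell_1$ dictionary learning, local identifiability is well studied [9], but it does not imply global optimality [10]. To our knowledge, no earlier result determines the global minimizers of the hierarchical objective.

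### C. Contributions and Paper Structure

- We prove that every global minimizer is label consistent and codes test data correctly, under a logarithmic bound on $\mu$ (Theorem 1). The main new tool is a lower bound on the average $\ell_1$ coding cost of an arbitrary dictionary.
- We show that a logarithmic loss in $C$ is unavoidable (Theorem 2).
- We weaken (I.1) for arbitrary data (Lemma 1). For uniform samples, we prove that the weaker condition persists throughout training (Theorem 3).

Section II describes the model, Section III contains the results and proofs, and Section IV concludes.

### D. Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\dagger$ for the pseudoinverse, and $t_+=\max(t,0)$. The projector onto $\mathcal S_c$ is $P_c$. For a code $a$, the part in group $c$ is $a_c$ and the rest is $a_{-c}$. The standard normal density and upper tail are $\varphi$ and $Q$. The symbols $k_0,k_1,\dots$ denote positive absolute constants.

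## II. Hierarchical Dictionary Learning for Classification

### A. The Objective

A dictionary $D=[D_1,\dots,D_C]$ has $C$ groups of $r$ atoms, each of norm at most one. For $0<\lambda\le1$, put
$$\omega(z)=\lambda\|z\|+(1-\lambda)\|z\|_1,\qquad \Omega(a)=\sum_g\omega(a_g),$$
$$\Lambda=\lambda+(1-\lambda)\sqrt r,\qquad K=Cr,\qquad \kappa=K/\lambda .$$
The cost of coding $x$ at level $\tau\ge0$ is
$$f_D^\tau(x)=\min_a\ \Omega(a)+\tfrac1{2\tau}\|x-Da\|^2,$$
where $\tau=0$ means the constraint $x=Da$. Given $n$ training points $x_{ci}$ per class, HiDL minimizes
$$J^\tau(D)=\frac1n\sum_{c,i}f_D^\tau(x_{ci}).$$
This objective does not use the labels, and a minimizer exists by compactness. The analysis in [1] concerns $\tau=0$. The algorithm in [1] alternates between coding and exact minimization over one atom at a time, as in [17].

### B. The Subspace Model

We use the semi-random model of [6]. The subspaces $\mathcal S_1,\dots,\mathcal S_C$ are fixed and have dimension $r$. The $x_{ci}$ are independent and uniform on the unit sphere of $\mathcal S_c$, and $\mathbb E_c$ denotes expectation under this law. The ambient dimension is arbitrary.

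## III. Theoretical Analysis

**Definition 1:** *The coherence of the subspaces is $\mu=\max_{c\ne g}\|P_cP_g\|$, with $\mu=0$ if $C=1$.*

**Definition 2:** *A dictionary is label consistent if, after a permutation of its groups, the atoms of $D_c$ lie in $\mathcal S_c$ for all $c$. A signal of class $c$ is perfectly coded if every optimal code has $a_c\neq0$ and $a_{-c}=0$.*

### A. Performance Analysis

**Theorem 1:** *There are absolute constants $k_0,k_1$ with the following property. Let $C\ge2$, $\delta=K^{-20}$, $n\ge\kappa^{k_1}$, and*
$$\mu\le\frac{k_0}{\min\{r,\ \log C+\sqrt{\log(r/\lambda)}\}}.\tag{III.1}$$
*With probability at least $1-e^{-\sqrt n}$, every global minimizer $D$ of $J^0$ satisfies the following after a permutation of its groups.*

*(i) The range of $D_c$ is $\mathcal S_c$, and $\|D_c-U_c\|\le\delta$ for some orthonormal basis $U_c$ of $\mathcal S_c$.*

*(ii) All but a fraction $K^{-17}$ of the unit sphere of each $\mathcal S_c$ is perfectly coded at level $0$.*

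*(iii) If also $\mu\Lambda\le1-2\delta$, every nonzero point of each $\mathcal S_c$ is perfectly coded at level $0$.*

*On the same event, the following holds under noise.*

*(iv) Let $0\le\tau\le\kappa^{-k_1}$, move each training point arbitrarily by at most $\tau$, and let $D$ minimize $J^\tau$. The bound $\|D_c-U_c\|\le\delta$ still holds. For each $\tau'\in[16\delta,1/(2\Lambda)]$ and all but a fraction $K^{-17}$ of unit vectors $x\in\mathcal S_c$, every $x+e$ with $\|e\|\le\tau'/4$ is perfectly coded at level $\tau'$.*

The proof rests on three properties.

*(i)* Support recovery: near orthonormal bases, dual certificates confine codes to one group.

*(ii)* Rigidity: every nearly optimal dictionary is close to a system of orthonormal bases.

*(iii)* Subspace consistency: close to such a system, a minimizer has no component outside the subspaces.

**Support recovery property:** The unit ball of the dual norm $\omega^*$ consists of the vectors $\lambda p+(1-\lambda)q$ with $\|p\|\le1$ and $\|q\|_\infty\le1$. Hence, for $s\neq 0$,
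$$\frac{\|s\|}{\Lambda}\le\omega^*(s)\le\Big(\frac{\lambda}{\|s\|}+\frac{1-\lambda}{\|s\|_\infty}\Big)^{-1}\le\|s\|.\tag{III.2}$$
If $x$ is coded by group $c$ alone, the optimality conditions give a code $z$ and a vector $y$ with
$$x=D_cz+\tau y,\qquad D_c^\top y\in\partial\omega(z).\tag{III.3}$$
For $\tau=0$ this requires $x$ to be in the range of $D_c$.

**Lemma 1:** *Allow arbitrary subspace dimensions and group sizes $K_g$, and let $\tau\ge0$.*

*(a) Suppose $\omega^*(D_c^\top y)\le1$ and $\omega^*(D_g^\top y)\le1-\gamma$ for all $g\neq c$, where $\gamma>0$. Then every code $a$ of $x$ costs at least*
$$\langle y,x\rangle-\tfrac\tau2\|y\|^2+\gamma\,\Omega(a_{-c}).$$
*If (III.3) also holds, every optimal code has $a_{-c}=0$.*

*(b) Suppose each $D_g$ has range $\mathcal S_g$, and let $\sigma_c$ be the least nonzero singular value of $D_c$. If*
$$\sigma_c>\frac{\big(\lambda+(1-\lambda)\sqrt{K_c}\big)\|P_cP_g\|}{\lambda/\|D_g\|+1-\lambda}\quad\text{for all }g\ne c,\tag{III.4}$$
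*then every optimal code of every $x\in\mathcal S_c$ has $a_{-c}=0$.*

**Proof:** For (a), add the inequalities
$$\Omega(a)\ge\langle y,Da\rangle+\gamma\Omega(a_{-c}),\qquad \tfrac1{2\tau}\|x-Da\|^2\ge\langle y,x-Da\rangle-\tfrac\tau2\|y\|^2 .$$
Under (III.3), the code $z$ attains equality.

For (b), take $y\in\mathcal S_c$ in (III.3). This is automatic if $\tau>0$, and we replace $y$ by $P_cy$ if $\tau=0$. Then $\|y\|\le(\lambda+(1-\lambda)\sqrt{K_c})/\sigma_c$. Insert $\|D_g^\top y\|\le\|D_g\|\|P_gy\|$ and $\|D_g^\top y\|_\infty\le\|P_gy\|$ into (III.2), and apply (a). $\Box$

Since $\|D_g\|\le\sqrt{K_{-c}}$, condition (I.1) implies (III.4). For $\lambda=1$, conditions of this form appear in [5]. Typical signals need much less, because their signs cancel.

**Lemma 2:** *Let $\mu\le1/2$, and let the $U_g$ be orthonormal bases of the $\mathcal S_g$. Let $q\in[-1,1]^r$ be random, with law invariant under coordinate sign changes. Put $\eta'=2Ke^{-1/(8\mu^2)}$ if $\mu\sqrt r>1/2$, and $\eta'=0$ otherwise. With probability at least $1-\eta'$,*
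$$\max_{g\ne c}\|U_g^\top U_cq\|_\infty\le\tfrac12.\tag{III.5}$$
*If (III.5) holds, then $\omega^*(U_g^\top U_cs)\le1/2$ for all $g\neq c$ and all $s=\lambda p+(1-\lambda)q$ with $\|p\|\le1$.*

**Proof:** Each row of $U_g^\top U_c$ has norm at most $\mu$. Use Cauchy–Schwarz if $\mu\sqrt r\le1/2$. Otherwise, condition on the $|q_j|$ and use Hoeffding's inequality and a union bound. The last claim follows from the description of the dual ball. $\Box$

**Rigidity property:** For $x\in\mathcal S_c$, define
$$G_D^c(x)=\min_a\ \Omega(a)+2\Lambda\|x-P_cDa\|\ \le f_D^0(x).$$
Identify $\mathcal S_c$ with $\mathbb R^r$ and write $B=P_cD$. Then $G_D^c\ge\lambda G_2+(1-\lambda)G_1$, where
$$G_1(x)=\min_a\|a\|_1+2\sqrt r\|x-Ba\|,\qquad G_2(x)=\min_a\sum_g\|a_g\|+2\|x-Ba\|.$$
Let $m=\mathbb E\|x\|_1$ for $x$ uniform on the unit sphere of $\mathbb R^r$. The mean cost of coding by one orthonormal basis is $v=\lambda+(1-\lambda)m$.

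We first bound how much one atom or one group can help one class. We then show that sharing it among classes does not pay. For $0<t\le1$, define
$$\chi(t)=e^{-\frac74(t^{-1/2}-1)},\qquad T(t)=5e^{-1/(9t)}\,\mathbf 1\{t>\tfrac1{4r}\},\qquad w=\min(\chi,T),$$
and let all three vanish at $t=0$.

**Lemma 3:** *For any number of columns $b_j\in\mathbb R^r$ of norm at most one, and $x$ uniform on the unit sphere,*
$$\mathbb EG_1(x)\ge m\Big[1+\Big(\frac\pi2-1\Big)\Big(1-\frac1r\sum_jw(\|b_j\|^2)\Big)\Big].$$

The proof uses Stein's identity [15], in the spirit of the degrees-of-freedom formula for the Lasso [16].

**Proof:** A column with $\|b_j\|^2\le1/(4r)$ can be deleted, since its contribution can be moved to the residual at no extra cost. Let $a(x)$ be the minimizer of least norm, and put $e(x)=x-Ba(x)$. Both maps are positively homogeneous.

**Step 1:** Fix $j$ and $x_0\perp b_j$, and put $\rho=\|b_j\|$. We claim that $h(t)=\rho\,a_j(x_0+tb_j/\rho)$ is nondecreasing and 1-Lipschitz.

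Add $\epsilon\|a\|^2$ to the objective and minimize out the other coordinates. Then $h(t)$ minimizes $F_1(h)+F_2(t-h)$, with $F_1$ strongly convex and $F_2$ convex and finite. So there is $s\in\partial F_1(h)\cap\partial F_2(t-h)$. For increments between two values of $t$, monotonicity of subgradients gives $\Delta s\,\Delta h>0$ unless $\Delta h=0$, and $\Delta s\,(\Delta t-\Delta h)\ge0$. Thus $\Delta h\,(\Delta t-\Delta h)\ge0$. As $\epsilon\downarrow0$, the regularized minimizer tends to $a(x)$, and the claim follows.

**Step 2:** Put $\alpha=\sqrt{\pi/2}$, and for $q\ge1$ define
$$\Psi(q)=2\int_{\mathbb R}\big(\alpha\varphi(s)-qQ(s)\big)_+\,ds .$$
For standard normal $t$, Stein's identity gives $\mathbb E[t\,h_+(t)]=\int h_+'\varphi$. Also $\mathbb Eh_+(t)\ge\int h_+'Q$ and $0\le h_+'\le1$. The same facts hold for $t\mapsto(-h(-t))_+$. Therefore
$$\mathbb E\big[\alpha\,t\,h(t)-|h(t)|/\rho\big]\le\Psi(1/\rho).$$
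For a standard Gaussian vector $\xi\in\mathbb R^r$, averaging over $x_0$ yields
$$\alpha\,\mathbb E\big[a_j(\xi)\langle b_j,\xi\rangle\big]\le\mathbb E|a_j(\xi)|+\Psi(1/\|b_j\|).$$
We have $m\,\mathbb E\|\xi\|=\mathbb E\|\xi\|_1=r/\alpha$. So homogeneity gives
$$\alpha\,\mathbb E\langle\xi,e(\xi)\rangle\le\frac{\alpha r}{\mathbb E\|\xi\|}\mathbb E\|e(\xi)\|=\frac\pi2m\,\mathbb E\|e(\xi)\|\le2\sqrt r\,\mathbb E\|e(\xi)\|.$$
Sum these inequalities, using $\xi=Ba+e$ and $\mathbb E\|\xi\|^2=r$:
$$\alpha r\le\frac r{\alpha m}\,\mathbb EG_1(x)+\sum_j\Psi(1/\|b_j\|).\tag{III.6}$$

**Step 3:** It remains to estimate $\Psi$. Let $L(u)=\varphi(u)/Q(u)-u$. Then $QL=\int_u^\infty Q>0$, $L(0)=1/\alpha$, and $L'=L^2+uL-1$. Also $L(u)=1/u+O(u^{-3})$ at infinity. The ratio $\varphi/Q$ is increasing, so the integrand of $\Psi(q)$ is positive exactly beyond the point $u\ge0$ with $q=\alpha(u+L(u))$. Integration gives
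$$\Psi(q)=-2\alpha Q(u)L'(u),\qquad\Psi'(q)=-2Q(u)L(u),\qquad\Psi(1)=\frac{\pi/2-1}{\alpha}=:\theta .$$

We claim that $N=L'+\theta L=L^2+(u+\theta)L-1$ is nonnegative on $[0,\infty)$. It vanishes at $0$ and is positive for large $u$. At any zero of $N$,
$$N'=L\big[1-\theta(2L+u+\theta)\big]=L\big[1-\theta\sqrt{4+(u+\theta)^2}\big].$$
The last bracket is strictly decreasing in $u$. A maximal interval $(u_1,u_2)$ on which $N<0$ would have $N'(u_1)\le0\le N'(u_2)$, which is impossible.

The claim says that $\Psi'\le-\frac2{\pi-2}\Psi$. Since $\frac{2}{\pi-2}>\frac74$, we get $\Psi(q)\le\theta\,\chi(q^{-2})$.

Next, $\Psi>0$ implies $L'<0$, so $u\ge(q-1)/\alpha$. Using $2Q(u)\le e^{-u^2/2}$ and $(q-1)^2\ge q^2/2-1$,
$$\Psi(q)\le2\alpha Q(u)\le\alpha e^{1/\pi}e^{-q^2/(2\pi)}\le5\theta e^{-q^2/9}.$$
Thus $\Psi(1/\|b_j\|)\le\theta\,w(\|b_j\|^2)$ for every remaining column. Substitute this into (III.6). $\Box$

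**Lemma 4:** *Let $x$ be uniform on the unit sphere. Put $\rho_g=\|B_g^\top x\|$ and $p(B_g)=\mathbb E(3-2/\rho_g)_+$. Then*
$$\mathbb EG_2(x)\ge\tfrac32-\tfrac12\sum_gp(B_g).$$
*Moreover, with $t=\mathbb E\rho_g^2=\|B_g\|_F^2/r\le1$,*
$$p(B_g)\le T(t),\qquad p(B_g)\le t-27^{-2}\min\{t,\mathbb E(\rho_g-1)^2\}.\tag{III.7}$$

**Proof:**

**Step 1:** Pairing $x=Ba+(x-Ba)$ with $x$ shows that
$$G_2(x)\ge\min\{2,\min_g1/\rho_g\}\ge\tfrac32-\sum_g(\tfrac32-1/\rho_g)_+ .\tag{III.8}$$
This proves the first claim. We now drop the index $g$ from $\rho_g$.

**Step 2:** If $t\le1/(4r)$, then $\rho\le1/2$ and $p=0$. In general, $\rho^2/t$ is a convex combination of the variables $rx_i^2$ in a suitable basis. Their moments are at most those of a squared standard normal. Hence $\mathbb Ee^{\rho^2/(4t)}\le\sqrt2$, and $p\le3\,\mathbb P(\rho>2/3)\le5e^{-1/(9t)}$.

**Step 3:** Let $d(\rho)$ be the distance from $\rho$ to $\{0,1\}$, and put $\sigma^2=\mathbb Ed(\rho)^2$. The identity $\rho^2-3+2/\rho=(\rho-1)^2(\rho+2)/\rho$ gives $p\le t-\sigma^2$.

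Let $F(\rho)$ be $2\rho-1/2$ clipped to $[0,1]$. Then $|F(\rho)-\rho|\le d(\rho)$ and $|F'|\le8d$. The function $\rho$ is $\sqrt r$-Lipschitz in $x$. For $r\ge2$, the Poincaré inequality on the sphere, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2/(r-1)$, gives $\operatorname{Var}F(\rho)\le128\sigma^2$. For $r=1$ this variance is zero.

So $\rho$ is within $13\sigma$ of a constant in $L^2$, and that constant is within $14\sigma$ of $0$ or $1$. Therefore $\min\{t,\mathbb E(\rho-1)^2\}\le(27\sigma)^2$. $\Box$

We now sum over the classes. Put
$$\eta=C\,T(6\mu^2),\qquad\Delta_g=\min_c\mathbb E_c\big(\|D_g^\top x\|-1\big)^2\le2 .$$

**Lemma 5:** *There are absolute constants $\mu_0\in(0,1/54]$ and $k_2$ such that, if $\mu\le\mu_0$ and $C\,T(6\mu)\le\mu_0$, then every atom $d$ and every group $D_g$ satisfy*
$$\sum_cw(\|P_cd\|^2)\le1+\eta,\qquad\sum_cp(P_cD_g)\le1+\eta-k_2\Delta_g .$$

**Proof:**

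**Step 1:** We first show that if $s_1\ge s_2\ge\dots\ge0$ and $\sum s_j\le1$, then
$$\sum_j\chi(s_j)\le1-(1-s_1)/50.\tag{III.9}$$
Differentiation shows that $\chi$ is 2-Lipschitz, that $\chi(s)/s$ increases on $(0,1/2]$, and that $\chi$ is concave on $[0.35,1]$ with $\chi'(1)=7/8$. Also $2\chi(1/2)<0.97$ and $\chi(0.35)/0.35<0.855$.

If $s_1\le1/2$, the sum is at most $0.97$. Otherwise put $s=1-s_1$. The sum is then at most $\chi(1-s)+\chi(s)$. For $s\le0.35$, this is at most $1-0.875s+0.855s$. For $0.35\le s\le1/2$, concavity bounds it by $2\chi(1/2)$.

**Step 2:** Let $H=d$ or $H=D_g/\sqrt r$, and put $t_c=\|P_cH\|_F^2$. By the block Gershgorin bound, a sum of $i$ distinct projectors $P_c$ has norm at most $1+(i-1)\mu$. In particular, any $i$ of the $t_c$ sum to at most $1+(i-1)\mu$.

Relabel so that $t_1=1-\epsilon$ is the largest, and put $H'=(I-P_1)H$. Then $\|H'\|_F^2\le\epsilon$. Order the other classes by decreasing $\|P_cH'\|_F$. The projector bound gives $\|P_cH'\|_F^2\le\epsilon/(c-1)+\epsilon\mu$, so
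$$t_c\le2\epsilon/(c-1)+2\epsilon\mu+2\mu^2\qquad(c\ge2).$$
The function $T$ is nondecreasing, and so is $T(t)/t$ on $(0,1/9]$. Consequently, for every $i\ge1$,
$$\sum_{c>i}T(t_c)\le5\sum_{l\ge i}e^{-l/(54\epsilon)}+\epsilon\mu_0+\eta.\tag{III.10}$$
This bounds the terms with $c>i$ in both sums of the lemma.

**Step 3:** Take $\mu_0\le1/54$. Choose an absolute $\epsilon_0\le1/2$ such that, for $i=1$ and $\epsilon\le\epsilon_0$, the right side of (III.10) is at most $\epsilon/2+\eta$. For such $\epsilon$, the term $c=1$ is at most $1-7\epsilon/8$ for an atom. By (III.7), it is at most $1-\epsilon-27^{-2}\Delta_g/4$ for a group. Both claims follow in this case.

**Step 4:** Let $\epsilon>\epsilon_0$. We claim that there is an absolute $k>0$ such that, for every $i$, the first $i$ terms sum to at most $1-k+2i\mu$.

For an atom, the numbers $(t_c-\mu)_+$ with $c\le i$ sum to at most one. Apply (III.9) to them and use the Lipschitz bound. For a group, $\mathbb E(\rho-1)^2\ge(1-\sqrt{t_c})^2\ge\epsilon_0^2/4$, so (III.7) gives $p(P_cD_g)\le(1-k)t_c$.

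Choose $i$ so that $5\sum_{l\ge i}e^{-l/54}\le k/4$, and then $\mu_0$ so that $(2i+1)\mu_0\le k/4$. By (III.10), both sums are at most $1-k/2+\eta$. This suffices because $\Delta_g\le2$. $\Box$

**Lemma 6:** *Assume the hypotheses of Lemma 5, and put $\mathcal E(D)=\sum_c\mathbb E_cG_D^c-Cv$. Then $\mathcal E(D)\ge-K\eta$. If $0<\delta'\le1/(4C)$ and*
$$\mathcal E(D)+K\eta\le k_3\lambda\delta'^4/r^6,$$
*then, after a permutation of the groups, $\|D_c-U_c\|\le\delta'$ for orthonormal bases $U_c$ of the $\mathcal S_c$. The case $C=1$, in which $\eta=0$, is included.*

**Proof:**

**Step 1:** Lemmas 3–5 give
$$\sum_c\mathbb E_cG_1\ge Cm(1-\eta),\qquad\sum_c\mathbb E_cG_2\ge C(1-\eta)+\frac{k_2}2\sum_g\Delta_g .$$
Since $Cv\le K$, it follows that
$$0\le\frac{k_2}2\sum_g\Delta_g\le\sum_c\mathbb E_cG_2-C(1-\eta)\le\frac{\mathcal E(D)+K\eta}\lambda.\tag{III.11}$$

**Step 2:** Let the class $c=c(g)$ attain $\Delta_g$, and use the notation of Lemma 4. From $(1-\sqrt t)^2\le\Delta_g$ we get
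$$\|(I-P_c)D_g\|_F^2\le r(1-t)\le2r\sqrt{\Delta_g}.$$
For $A=B_gB_g^\top-I$ on $\mathcal S_c$,
$$\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{r(r+2)}=\mathbb E(\rho_g^2-1)^2\le4r\Delta_g .$$
So every singular value of $B_g$ is within $\sqrt{6r^3\Delta_g}$ of one. The polar factor of $B_g$ is therefore an orthonormal basis of $\mathcal S_c$ within $5r^{3/2}\Delta_g^{1/4}$ of $D_g$. By (III.11), this distance is at most $\delta'$ if $k_3$ is small.

**Step 3:** Suppose some class is missed by the map $g\mapsto c(g)$. On that class all $\rho_g\le\mu+\delta'\le1/2$, so $G_2\ge2$ by (III.8). On every class, $G_2\ge1-\delta'$. Hence $\sum_c\mathbb E_cG_2\ge C+3/4$, contradicting (III.11). The map is therefore a permutation. $\Box$

**Lemma 7:** *For any subspaces and any $\epsilon\in(0,1)$, outside an event of probability at most $2C(33K^2/\epsilon)^{rK}e^{-n\epsilon^2/(8r)}$,*
$$\Big|\frac1n\sum_iG_D^c(x_{ci})-\mathbb E_cG_D^c\Big|\le\epsilon\quad\text{for all }D\text{ and }c.$$

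**Proof:** On the unit sphere, $0\le G_D^c\le2\Lambda\le2\sqrt r$, and a minimizing code has norm at most $2\Lambda$. So $G_D^c$ is $4r$-Lipschitz in the $r\times K$ matrix $P_cD$, whose Frobenius norm is at most $\sqrt K$. Apply Hoeffding's inequality with accuracy $\epsilon/2$ on an $\epsilon/(16r)$-net of these matrices. $\Box$

Lemma 7 covers dictionaries in which only group $c$ is nonzero. In particular, it covers $\omega(U_c^\top x)$ for every orthonormal basis $U_c$.

**Subspace consistency property:** Lemma 6 only places the atoms near the subspaces. Under (III.1), a few training points may prefer other groups, and we must show that they cannot pull the atoms out of the subspaces.

**Proof of Theorem 1:**

**Step 1 (closeness):** If $\mu r\le k_0$ and $k_0$ is small, then $T(6\mu)=\eta=\eta'=0$. Otherwise (III.1) gives $\mu\log C\le k_0$ and $\mu^2\log\kappa\le3k_0^2$. In both cases, a small $k_0$ ensures the hypotheses of Lemma 5. It also makes $\eta$ and $\eta'$ smaller than any prescribed power of $1/\kappa$. In particular, we may assume $\eta'\le K^{-18}$.

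Let $D$ be a minimizer as in (iv), which includes the noiseless case $\tau=0$. If $x\in\mathcal S_c$ and $\|\tilde x-x\|\le\tau$, the inequality $u^2/(2\tau)\ge2\Lambda u-2\Lambda^2\tau$ gives
$$f_D^\tau(\tilde x)\ge G_D^c(x)-4r\tau .$$
A system $U$ of orthonormal bases has $f_U^\tau(\tilde x)\le\omega(U_c^\top x)+\tau/2$. On the event of Lemma 7, optimality therefore yields $\mathcal E(D)\le C(2\epsilon+5r\tau)$.

Take $\epsilon$ to be a sufficiently high fixed power of $1/\kappa$, and take $k_1$ large. Then Lemma 6 applies with $\delta'=\delta/2$. Fix in advance a $\delta/2$-net of the systems of orthonormal bases, of size at most $(5/\delta)^{rK}$. After a permutation, $\|D_c-U_c\|\le\delta$ for all $c$, for some $U$ in this net.

**Step 2 (regular points):** Call a unit vector $x\in\mathcal S_c$ *regular* for $U$ if all entries of $U_c^\top x$ exceed $4\delta$ in modulus and $q=\operatorname{sign}(U_c^\top x)$ satisfies (III.5). A coordinate of a uniform unit vector has modulus at most $s$ with probability at most $s\sqrt r$. By Lemma 2, the irregular points have measure at most $4\delta r^{3/2}+\eta'\le K^{-17}$.

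By Hoeffding's inequality, we may assume two further facts about each class. First, for every $U$ in the net, at most $K^{-16}n$ training points are irregular. Second, $\sum_ix_{ci}x_{ci}^\top\succeq\frac{3n}{4r}P_c$, which follows from entrywise bounds. Together they give
$$\Sigma_c:=\sum_{i\text{ regular}}x_{ci}x_{ci}^\top\succeq\frac n{2r}P_c .$$
All failure probabilities so far sum to at most $\exp(\kappa^{O(1)}-n\kappa^{-O(1)})$. This is at most $e^{-\sqrt n}$ for large $k_1$.

**Step 3 (a certificate):** Let $\tau=0$ and put $\bar D_c=P_cD_c$. Then $\bar D$ is an admissible dictionary and $\|\bar D_c-U_c\|\le\delta$. The singular values of $\bar D_c$ are within $\delta$ of one, so $\|\bar D_c^\dagger-U_c^\top\|\le4\delta$.

For regular $x$, the code $z=\bar D_c^\dagger x$ thus has the same signs as $U_c^\top x$. Put
$$s=\lambda z/\|z\|+(1-\lambda)\operatorname{sign}z,\qquad y=(\bar D_c^\dagger)^\top s\in\mathcal S_c .$$
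Then $D_c^\top y=s$, $\langle y,x\rangle=\omega(z)$, and $\|y-U_cs\|\le4\delta\Lambda$. Lemma 2 gives $\omega^*(D_g^\top y)\le1/2+9\delta\Lambda\le3/4$ for $g\ne c$. By Lemma 1(a), whenever $Da=x$,
$$\Omega(a)\ge\omega(z)+\tfrac14\Omega(a_{-c})\ge f_{\bar D}^0(x)+\tfrac14\Omega(a_{-c}).\tag{III.12}$$

**Step 4 (exactness):** Let $a^{ci}$ be an optimal code of $x_{ci}$ for $D$. Define
$$\beta_c=\frac1n\sum_{i\text{ regular}}\Omega(a^{ci}_{-c}),\qquad\beta=\sum_c\beta_c .$$
From $J^0(D)\le J^0(\bar D)$ and (III.12),
$$\beta/4\le CK^{-16}\max_{c,i}\big(f_{\bar D}^0(x_{ci})-f_D^0(x_{ci})\big)_+ .\tag{III.13}$$
Since $f^0_{\bar D}\le2\Lambda$ on the training set, $\beta\le8K^{-15}$.

We now pass from $D$ to $\bar D$ by a change of basis in the space of codes. Let $R$ be the $K\times K$ matrix whose $c$-th block of columns is
$$R_c=\sum_{i\text{ regular}}a^{ci}\,x_{ci}^\top\Sigma_c^\dagger\bar D_c .$$
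Then $DR=\bar D$. Split $R_c$ into its rows $R_{cc}$ in group $c$ and its other rows $R_{-c,c}$. Each row vector $x_{ci}^\top\Sigma_c^\dagger\bar D_c$ has norm at most $4r/n$. Hence
$$\|R_{-c,c}\|\le4r\beta_c,\qquad\|D_{-c}R_{-c,c}\|\le8r\beta_c .$$
The identity $\bar D_c=\bar D_cR_{cc}+P_cD_{-c}R_{-c,c}$ then gives $\|R_{cc}-I\|\le16r\beta_c$. So $\|R-I\|\le20r\beta\le1/2$, and $\|R^{-1}-I\|\le40r\beta$.

Consider a training point that contributes a positive value in (III.13). Its optimal code $a$ for $D$ has $\|a\|\le\Omega(a)\le2\Lambda$, and $R^{-1}a$ is a code of the same point for $\bar D$. Since $\Omega(\cdot)\le\sqrt K\|\cdot\|$, the cost rises by at most $80r\Lambda\sqrt K\beta$. Thus (III.13) gives $\beta/4\le80K^{-14}\beta$, which forces $\beta=0$.

Therefore $R=I$ and $D=\bar D$. This proves (i), and (III.12) proves (ii). If $\mu\Lambda\le1-2\delta<(1-\delta)/(1+\delta)$, then (III.4) holds, which proves (iii).

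**Step 5 (test noise):** Return to the setting of (iv). Let $(z_0,y_0)$ solve (III.3) for $U_c$ and $x$ at level $\tau'$. Then $\|z_0\|\le1$, and $y_0=U_cs_0$ with $\omega^*(s_0)\le1$.

Let $q$ be $s_0/(1-\lambda)$ clipped entrywise to $[-1,1]$, with $q=0$ if $\lambda=1$. Clipping is the nearest-point projection onto the cube, so $\|s_0-(1-\lambda)q\|\le\lambda$. Changing the signs of entries of $U_c^\top x$ changes those of $q$ in the same way. By Lemma 2, outside a fraction $\eta'$ of the sphere, $\omega^*(U_g^\top y_0)\le1/2$ for all $g\ne c$.

Let $(z,y)$ solve (III.3) for $D_c$ and $x+e$. Put $E=D_c-U_c$, $u=\|y-y_0\|$, and $\zeta=(\|e\|+\delta)/\tau'\le5/16$. Then
$$D_c(z-z_0)=e-Ez_0-\tau'(y-y_0),$$
so $\|z-z_0\|\le2\tau'(\zeta+u)$. Monotonicity of $\partial\omega$ gives
$$0\le\langle y-y_0,D_c(z-z_0)\rangle+\langle y_0,E(z-z_0)\rangle\le\tau'\big[u\zeta-u^2+2\Lambda\delta(\zeta+u)\big].$$
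Hence $u\le\zeta+4\Lambda\delta$, and $\omega^*(D_g^\top y)\le1/2+\delta\Lambda+(1+\delta)u<1$. Lemma 1(a) shows that $a_{-c}=0$. The zero code is not optimal, because $\|D_c^\top(x+e)\|>1/2\ge\tau'\Lambda$. $\Box$

### B. Necessity of the Threshold

When many classes share a component, it becomes profitable to spend a few groups on that component.

**Theorem 2:** *Let $0<\nu<1$ and $\min\{r,\log(C\Lambda^2/r)\}\ge1400/\nu$. There are $C$ subspaces of dimension $r$ and coherence $\nu$ for which, with probability tending to one as $n\to\infty$, no minimizer of $J^0$ is label consistent. For each minimizer, there is then a class in which almost no signal has a code supported on a single group.*

**Proof:**

**Step 1 (the subspaces):** Put $b=\lceil805/\nu\rceil$, $l=\lceil\nu^{-2}\rceil$, and $N=\lceil4\cdot5^br/\Lambda^2\rceil$. The hypothesis gives $b\le r$ and $C\ge48N/\nu^3$.

Let $e_0,\dots,e_{C-N}$ be orthonormal. For $1\le c\le C-N$, define the *main* class
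$$\mathcal S_c=(\sqrt\nu\,e_0+\sqrt{1-\nu}\,e_c)\otimes\mathbb R^r .$$
Choose $N$ disjoint sets $I$ of $l$ main indices. For each, add the *extra* class $(l^{-1/2}\sum_{c\in I}e_c)\otimes\mathbb R^r$. The coherence is $\nu$.

**Step 2 (consistent dictionaries):** Let $D$ be label consistent, and let $c$ be a main index outside all the sets $I$. The map $e_c^\top\otimes\mathrm{Id}$ is injective on $\mathcal S_c$ and vanishes on every other class. So $Da=x\in\mathcal S_c$ forces $D_ca_c=x$.

Apply Lemma 6 to this single class and group, and then Lemma 7. Uniformly over consistent dictionaries,
$$J^0(D)\ge v\,[C-N(l+1)]-o(1)$$
with probability tending to one.

**Step 3 (a cheaper dictionary):** Use $e_c\otimes\mathrm{Id}$, for $1\le c\le C-N$, as the first $C-N$ groups. Split the coordinates of $\mathbb R^r$ into $\lceil r/b\rceil$ blocks of size at most $b$, and take a $1/2$-net of the unit sphere of each block. This gives at most $r5^b$ vectors $u$. The convex hull of each net contains the ball of radius $1/2$ in its block. So every unit vector of $\mathbb R^r$ is a combination of the vectors $u$ with coefficients of $\ell_1$ norm at most $2\sqrt{2r/b}$.

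For each $u$, place $s=\lceil r/\Lambda^2\rceil$ copies of $e_0\otimes u$ in one of the remaining $N$ groups. They fit because $\lfloor r/s\rfloor\ge\Lambda^2/4$. A unit coefficient spread evenly over the copies costs $\lambda/\sqrt s+1-\lambda\le2\Lambda/\sqrt r$.

We have $\Lambda\le v\sqrt{\pi/2}$, since $m\ge\sqrt{2r/\pi}$. So a main class has mean cost at most
$$v\sqrt{1-\nu}+4\Lambda\sqrt{2\nu/b}\le v\big(1-\nu/2+4\sqrt{\pi\nu/b}\big)\le v(1-\nu/4).$$
An extra class can be coded by the $l$ groups indexed by its set $I$, at mean cost $v\sqrt l$. By the law of large numbers, this dictionary has
$$J^0\le v\,[C(1-\nu/4)+N\sqrt l]+o(1).$$
This is below the bound of Step 2, because $N(l+1+\sqrt l)\le6N/\nu^2\le C\nu/8$.

Finally, if one group represents a set of positive measure in $\mathcal S_c$, its range equals $\mathcal S_c$. If this happened for every class, the dictionary would be label consistent. $\Box$

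### C. The Alternating Algorithm

A labeled start avoids the obstruction of Theorem 2.

**Theorem 3:** *Let $C\ge2$, $0<\gamma<1$ and $\mu\Lambda\le1-\gamma$. Let $n\ge(\kappa/\gamma)^{k_4}$ and $0\le\tau\le(\kappa/\gamma)^{-k_4}$. With probability at least $1-e^{-\sqrt n}$, the following holds for noiseless training from any orthonormal bases of the $\mathcal S_c$. Every iterate of the algorithm is label consistent and codes every unit vector of every $\mathcal S_c$ perfectly at level $\tau$.*

Such a start is obtained by orthonormalizing $r$ samples of each class.

**Proof:** Let $J_c$ be the average cost of coding the training points of class $c$ by $D_c$ alone. Work on the event of Lemma 7, with $\epsilon$ a sufficiently high fixed power of $\gamma/\kappa$. We show by induction that the atoms of $D_c$ lie in $\mathcal S_c$ and that $J_c\le v+\epsilon$. Both statements hold initially.

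Suppose they hold now. As in Step 1 of Theorem 1, the single class $c$ with the single group $D_c$ has $\mathcal E\le2\epsilon+4r\tau$. By Lemma 6 with $C=1$, the matrix $D_c$ is within $\gamma/4$ of an orthonormal basis of $\mathcal S_c$. So (III.4) holds. Also $\|D_c^\top x\|>\tau\Lambda$ for unit $x\in\mathcal S_c$. All these vectors are therefore perfectly coded.

The update of an atom $d_j$ of group $c$ is the projection onto the unit ball of
$$d_j+\sum_ia_j^{ci}(x_{ci}-D_ca_c^{ci})\Big/\sum_i(a_j^{ci})^2,$$
and an unused atom is left unchanged. As observed in [1, Lemma 4], this stays in $\mathcal S_c$. It minimizes the squared error of class $c$ over $d_j$, so $J_c$ does not increase over an iteration. $\Box$

### D. Remark

Let $\mu^*\le1$ be the supremum of the coherence levels at which conclusions (i) and (ii) of Theorem 1 hold for all arrangements, with probability tending to one as $n\to\infty$. Theorems 1 and 2 give
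$$\mu^*\asymp\frac1{\min\{r,\log C\}}$$
in two regimes. The first is $C\ge r^2$ and $\lambda\ge1/K$, with absolute constants. The second is any fixed $\lambda<1$ and $\log C\ge\sqrt{\log r}$, with constants depending on $\lambda$; here we use $\Lambda^2/r\ge(1-\lambda)^2$. For fewer classes, a gap of at most a factor $O(\log r)$ remains when $\lambda\ge1/K$.

If $1-\lambda\le1/\sqrt r$, then $\Lambda\le2$, and the extra condition in Theorem 1(iii) is automatic. In general, the bound $\mu\Lambda<1$ in Theorem 3 cannot be relaxed. Suppose $1/\Lambda\le\mu<1$, and let $x\in\mathcal S_1$ be a unit vector with equal coordinates in $U_1$. Take $\lceil1/\mu\rceil+1$ unit vectors $p_g\perp\mathcal S_1$ forming a regular simplex. Let $\mu x+\sqrt{1-\mu^2}\,p_g$ be the first basis vectors of that many other classes, and complete these bases in fresh orthogonal directions. The coherence is $\mu$. These first vectors code $x$ at cost $1/\mu\le\Lambda$, while its own group costs $\Lambda$.

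Unlike Lemma 1, our theorems assume equal dimensions, equal class sizes and uniform sampling. Theorem 1 needs some assumption beyond the spanning hypothesis of [1]. If the training set is one orthonormal basis from each of several orthogonal subspaces of dimension $r\ge2$, the unlabeled points do not determine the subspaces. We have not optimized the exponents, and the tolerated training noise is only inverse polynomial.

## IV. Conclusion

For uniformly sampled subspaces, the HiDL objective by itself assigns one well-conditioned group to each class, and test signals then receive block sparse codes. This holds for every positive group weight, up to a coherence threshold that we have determined within constant factors unless the number of classes or the group weight is small. It remains open to find the threshold in those cases, to treat anisotropic classes, and to reach a global minimizer efficiently without a labeled start.
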